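# From Approximate Nullspaces to Exact Symmetries: Sharp Stability for Lie Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Otto, Zolman, Kutz, and Brunton showed that the continuous symmetries of a model $F$ are generated by the nullspace of the operator $\xi\mapsto\mathcal L_\xi F$. We prove a sharp stability version of this theorem. If the operator has size $\varepsilon$ on a $k$-dimensional subspace, then $F$ lies within $C\varepsilon^{1/m_k}$ of a model with an exact symmetry group of dimension at least $k$. The integer $m_k$ is read off from the compact subgroups of the candidate Lie group, and the exponent is optimal. The subspace need not be a subalgebra, no spectral gap is assumed, and $C$ does not depend on the size of the model class. We also find the optimal exponent when the exact generators must lie near the given subspace. Noncompact groups require a localization hypothesis, which cannot be dropped.

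## 1. Introduction

Symmetry lets a model make predictions far from its training data, so it is useful to know which symmetries a model has. Otto et al. (2023) reduce this question to linear algebra. For a section $F$ of a vector bundle with a fiber-linear action of a Lie group $G$, their main theorem says that $\operatorname{Sym}_G(F)$ is a closed subgroup and
$$\operatorname{Lie}(\operatorname{Sym}_G(F))=\operatorname{Null}(L_F),\qquad L_F:\xi\mapsto\mathcal L_\xi F.\tag{1}$$

For a model fitted to data, this nullspace is usually zero. One sees instead a few small singular values, whose singular vectors span a subspace $V$. This subspace need not be closed under brackets, and even when it is, the corresponding subgroup need not be closed. Identity (1) then gives no information. Otto et al. leave open whether their operators can bound how asymmetric a model is.

We answer three questions.

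1. **Dimension.** Do $k$ small singular values force $F$ to be near a model with a $k$-dimensional or larger symmetry group?
2. **Generators.** Can the Lie algebra of that group be chosen to nearly contain $V$?
3. **Rate.** What are the best possible error bounds?

*The first two answers are yes, and the optimal exponents are determined by the tori that occur as quotients of compact subgroups of $G$.*

## 2. Executive summary

### 2.1 Small singular values give exact symmetry

Let $G$ be compact of dimension $n$, and let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $L_F$ in an invariant $L^2$ norm. We find a closed subgroup $H$ with $\dim H\ge k$ such that the average $F_H$ of $F$ over $H$ satisfies
$$\boxed{\ \|F-F_H\|\le C\,\sigma_1^{\,1-1/m_k}\,\sigma_{n-k+1}^{\,1/m_k}.\ }\tag{2}$$
The constant depends only on $G$ and the inner product on its Lie algebra.

### 2.2 The exponent

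On the torus $\mathbb T^n$ we have $m_k=n-k+1$. The loss in the exponent is the cost of approximating $V$ by a rational subspace. One might expect further losses in a nonabelian group, because $V$ must also be corrected to a subalgebra. There are none. For example, (2) is linear for $\operatorname{SO}(3)$ and every $k$, and for $\operatorname{SO}(4)$ and $\operatorname{SU}(3)$ when $k\ge2$.

## 3. Related work

### 3.1 Discovering approximate symmetry

Shaw et al. (2025) and Zhao et al. (2026) show that small infinitesimal errors give small errors along group paths of bounded length. These bounds do not produce an exactly symmetric model. Kreider et al. (2025) and Chen (2026) estimate an exact nullspace using a spectral gap.

Cahill et al. (2023) ask how to round an estimated subspace to a Lie algebra. Ennes and Tinarrage (2023) do so with guarantees for data near an orbit of a known compact group. Weinstein (1999) and Berndt and Stühmer (2026) pass from approximate to exact invariance under a given group. In our setting, the existence of both the subgroup and the nearby symmetric model is part of the conclusion.

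### 3.2 Inequalities on compact groups

The closest inequalities concern invariance under the whole group. Steinerberger (2016) proves $\|f\|^n\le C\|\nabla f\|^{n-1}\|\partial_\alpha f\|$ for mean-zero functions on $\mathbb T^n$ and suitable Diophantine directions $\alpha$. Dattori da Silva and Kowacs (2025) study such inequalities on compact Lie groups.

Lauret (2020, Theorem 1.1) bounds the diameter of a left-invariant metric with $k$ short directions when $k$ exceeds the dimension of every proper closed subgroup. This extends an estimate of Eldredge, Gordina, and Saloff-Coste (2018) for $\operatorname{SU}(2)$. Theorem 4 below treats every $k$ and every subspace, and it contains Lauret's upper bound as the case $H=G$.

### 3.3 Methods

Lemma 6 adapts the argument of Yamabe (1950) and Goto (1969) on arcwise connected subgroups. It uses maximal-volume bases of brackets, as in Nagel, Stein, and Wainger (1985). Lemma 8 follows the cohomological approach to stable subalgebras of Page and Richardson (1967). Appendix C.2 is a slice argument in the manner of Palais (1961), and Appendix C.4 is classical geometry of numbers.

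## 4. Fundamental operators, norms, and exponents

Let $G$ be a Lie group whose Lie algebra $\mathfrak g$ carries a Euclidean norm $|\cdot|$. Let $\Theta$ be a smooth fiber-linear right action on a vector bundle, covering an action $\theta$ on the base. The operators of Otto et al. are
$$\mathcal K_gF=\Theta_{g^{-1}}\circ F\circ\theta_g,\qquad \mathcal L_\xi F=\tfrac{d}{dt}\big|_{t=0}\mathcal K_{\exp t\xi}F.$$
They satisfy $\mathcal K_g\mathcal K_h=\mathcal K_{gh}$ and, on $C^1$ sections, $\frac{d}{dt}\mathcal K_{\exp t\xi}F=\mathcal K_{\exp t\xi}\mathcal L_\xi F$.

We measure continuous sections by a seminorm $\|\cdot\|$, possibly infinite, that is invariant under every $\mathcal K_g$ and lower semicontinuous under locally uniform convergence. The $L^p$ norms, $1\le p\le\infty$, for an invariant measure and fiber metric are examples. Approximation by Riemann sums shows that such a seminorm obeys the triangle inequality for the integrals used below.

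For a compact subgroup $H$, put $F_H=\int_H\mathcal K_hF\,dh$, with Haar probability measure. This section is $H$-equivariant, and it is $C^1$ if $F$ is. It belongs to every finite-dimensional $G$-invariant model space containing $F$.

**Definition.** Let $m_k$ be the largest $m\ge1$ for which $G$ has compact connected subgroups $N\triangleleft H$ with
$$\dim N=k-1,\qquad H/N\cong\mathbb T^m.$$
Set $m_k=1$ if there is no such pair, and set $\bar m_k=\max_{j\ge k}m_j$.

Always $m_k\le\bar m_k\le m_1$. For $\operatorname{SO}(n)$ and $\operatorname{SE}(n)$ with $n\ge2$, we have $m_1=\lfloor n/2\rfloor$. The two exponents can differ: $\operatorname{SU}(2)\times\mathbb T^3$ has $m_3=2$ and $\bar m_3=3$.

## 5. Discovering symmetry from approximate nullspaces

Fix $k\ge1$, a compact set $Q\subset G$, and $\kappa>0$. We consider $C^1$ sections $F$ and $k$-dimensional subspaces $V\subset\mathfrak g$ satisfying
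$$\|\mathcal L_\xi F\|\le|\xi|\ \ (\xi\in\mathfrak g),\qquad \|\mathcal L_\xi F\|\le\varepsilon|\xi|\ \ (\xi\in V),\qquad \|\mathcal K_gF-F\|\ge\kappa\ \ (g\notin Q).\tag{3}$$

The first condition is a normalization. The third is the localization hypothesis, and it is vacuous for compact groups with $Q=G$. For $\operatorname{SE}(n)$ and an $L^p$ norm, a single $Q$ works for all fields of norm at least $\kappa$ supported in a given ball. The hypothesis cannot be omitted. On $G=\mathbb R$, the function $\sin(\varepsilon x)$ has derivative at most $\varepsilon$ and uniform distance $1$ from the constants.

**Theorem 1 (Stability).**

**(a)** *There is $C=C(G,|\cdot|,Q,\kappa)$ with the following property. Whenever (3) holds with $\varepsilon\le1/C$, there is a compact connected subgroup $H$ such that*
$$\dim H\ge k,\qquad\|F-F_H\|\le C\varepsilon^{1/m_k}.$$

**(b)** *For each $\tau>0$, with $C$ now also depending on $\tau$, there is such a subgroup with*
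$$\operatorname{dist}(\xi,\operatorname{Lie}H)\le\tau|\xi|\ \ (\xi\in V),\qquad\|F-F_H\|\le C\varepsilon^{1/\bar m_k}.$$

*This follows from Theorem 4.*

The constants do not depend on the bundle, the action, or the seminorm on sections. When $\|\cdot\|$ is a norm, taking $\varepsilon=0$ and $\tau\to0$ in (b) recovers the nontrivial inclusion in (1) for these sections.

**Theorem 2 (Optimality).** *Suppose that $G$ contains a compact subgroup of dimension at least $k$. Let $G$ act on functions $G\to\mathbb R^2$ by right translation, with any $L^p$ norm for right Haar measure. There are $Q$, $\kappa$, and $c>0$ such that, for every small $\varepsilon>0$, each of the following holds for some smooth compactly supported $F$ and some $V$ satisfying (3).*

**(a)** *Every continuous $F'$ with $\dim\operatorname{Sym}_G(F')\ge k$ has $\|F-F'\|\ge c\,\varepsilon^{1/m_k}$.*

**(b)** *Every continuous $F'$ with $\operatorname{dist}(\xi,\operatorname{Lie}\operatorname{Sym}_G(F'))\le|\xi|/2$ for all $\xi\in V$ has $\|F-F'\|\ge c\,\varepsilon^{1/\bar m_k}$.*

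*The examples are constructed in Appendix D.*

If $G$ has no such compact subgroup, Theorem 1 shows that (3) cannot hold for small $\varepsilon$. So the two theorems settle the exponents for every $G$ and $k$.

**Corollary 3.** *If $G$ is compact and $F$ is a $C^1$ section with square-integrable Lie derivatives, then (2) holds for each $1\le k\le n$.*

*Proof.* If $\sigma_1=0$, take $H$ to be the identity component $G_0$. Otherwise apply Theorem 1(a) to $F/\sigma_1$, with $V$ spanned by the last $k$ right singular vectors and $\varepsilon=\sigma_{n-k+1}/\sigma_1$. If $\varepsilon>1/C$, take $H=G_0$ and enlarge the constant. ∎

## 6. Generalization to length functions and submanifolds

A *length function* is a map $\ell:G\to[0,\infty]$ with $\ell(e)=0$, $\ell(g^{-1})=\ell(g)$, and $\ell(gh)\le\ell(g)+\ell(h)$. The counterpart of (3) is
$$\ell(\exp\xi)\le|\xi|\ \ (\xi\in\mathfrak g),\qquad\ell(\exp\xi)\le\varepsilon|\xi|\ \ (\xi\in V),\qquad\ell(g)\ge\kappa\ \ (g\notin Q).\tag{4}$$
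The first inequality makes $\ell$ continuous.

**Theorem 4.** *Both parts of Theorem 1 hold for length functions, with (4) in place of (3) and $\sup_H\ell$ in place of $\|F-F_H\|$. The proof occupies Appendices A–C.*

*Proof of Theorem 1.* The function $\ell(g)=\|\mathcal K_gF-F\|$ is a length function, and
$$\ell(\exp\xi)=\Big\|\int_0^1\mathcal K_{\exp t\xi}\mathcal L_\xi F\,dt\Big\|\le\|\mathcal L_\xi F\|.$$
Thus (3) implies (4). Also $\|F_H-F\|\le\sup_H\ell$. ∎

The tangency criterion of Otto et al. for submanifolds is stable in the same way. Let $G$ act smoothly by isometries on a Riemannian manifold, and let $\mathcal M$ be a compact submanifold without boundary. Let $\nu(\xi)$ be the maximum on $\mathcal M$ of the length of the normal component of the generator $\hat\theta(\xi)$. Write $d_{\rm H}$ for Hausdorff distance.

**Corollary 5.** *Suppose that $\nu(\xi)\le|\xi|$ on $\mathfrak g$, that $\nu(\xi)\le\varepsilon|\xi|$ on $V$, and that $d_{\rm H}(\mathcal Mg,\mathcal M)\ge\kappa$ off $Q$. If $\varepsilon\le1/C$, then $\mathcal M$ is within Hausdorff distance $C\varepsilon^{1/m_k}$ of a compact set invariant under a compact subgroup of dimension at least $k$.*

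*Proof.* The length function $\ell(g)=d_{\rm H}(\mathcal Mg,\mathcal M)$ satisfies $\ell(\exp t\xi)\le|t|\nu(\xi)+O(t^2)$. Subadditivity gives $\ell(\exp\xi)\le\nu(\xi)$. Apply Theorem 4 and take the set $\mathcal MH$. ∎

## 7. Conclusion

Small singular values of $L_F$ certify that an exactly symmetric model is nearby, and Theorems 1 and 2 give the exact worst-case rate. Our constants come from a compactness argument and are not explicit. Finding effective constants, and an efficient algorithm for computing $H$, remain open.

## References

- T. Berndt and J. Stühmer (2026). Approximate equivariance via projection-based regularisation. arXiv:2601.05028.
- J. Cahill, D. G. Mixon, and H. Parshall (2023). Lie PCA: Density estimation for symmetric manifolds. *Appl. Comput. Harmon. Anal.*; arXiv:2008.04278.
- Z. Chen (2026). Symmetry discovery in quantum learning. arXiv:2610.00157.
- P. L. Dattori da Silva and A. P. Kowacs (2025). Directional Poincaré inequality on compact Lie groups. arXiv:2510.05409.
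- N. Eldredge, M. Gordina, and L. Saloff-Coste (2018). Left-invariant geometries on SU(2) are uniformly doubling. *Geom. Funct. Anal.* 28.
- H. Ennes and R. Tinarrage (2023). LieDetect: Detection of representation orbits of compact Lie groups from point clouds. arXiv:2309.03086.
- M. Goto (1969). On an arcwise connected subgroup of a Lie group. *Proc. Amer. Math. Soc.* 20.
- M. Kreider, J. Harlim, and D. Huang (2025). A model-free method for discovering symmetry in differential equations. arXiv:2511.09779.
- E. A. Lauret (2020). Diameter and Laplace eigenvalue estimates for left-invariant metrics on compact Lie groups. arXiv:2004.00350.
- A. Nagel, E. M. Stein, and S. Wainger (1985). Balls and metrics defined by vector fields I. *Acta Math.* 155.
- S. E. Otto, N. Zolman, J. N. Kutz, and S. L. Brunton (2023). A unified framework to enforce, discover, and promote symmetry in machine learning. arXiv:2311.00212.
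- S. Page and R. W. Richardson (1967). Stable subalgebras of Lie algebras and associative algebras. *Trans. Amer. Math. Soc.* 127.
- R. S. Palais (1961). On the existence of slices for actions of non-compact Lie groups. *Ann. of Math.* 73.
- B. Shaw, S. Kunapuli, A. Magner, and K. R. Moon (2025). Continuous symmetry discovery and enforcement using infinitesimal generators of multi-parameter group actions. arXiv:2505.08219.
- S. Steinerberger (2016). Directional Poincaré inequalities along mixing flows. *Ark. Mat.* 54.
- A. Weinstein (1999). Almost invariant submanifolds for compact group actions. arXiv:math/9908133.
- H. Yamabe (1950). On an arcwise connected subgroup of a Lie group. *Osaka Math. J.* 2.
- B. Zhao, N. Dehmamy, R. Walters, and R. Yu (2026). Discovering symmetries in neural network parameter spaces. arXiv:2609.33527.

## Appendix A. Cheap paths and cheap vectors

We work with sequences indexed by $i$ and fix a nonprincipal ultrafilter. Limits, $O(\cdot)$, and $o(\cdot)$ in $i$ are taken along it, and assertions need only hold on a set of indices in the ultrafilter. Thus sequences in compact metric spaces converge, and bounded integers such as dimensions are constant. We sometimes suppress $i$.

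Let $\ell_i$ be arbitrary length functions on a Lie group $G$, and let $\delta_i>0$.

- A sequence of subsets or elements is *cheap* if $\ell_i=O(\delta_i)$ uniformly on it. Subsets are cheap exactly when every selection of elements from them is cheap. Inverses and products of a fixed number of cheap sequences are cheap.
- A *cheap path* is a sequence of continuous paths on compact intervals, starting at $e$, whose images are cheap.
- A sequence $X_i\in\mathfrak g$ is a *cheap vector* if $\exp([0,1]X_i)$ is cheap. Bounded multiples of cheap vectors are cheap, as are sums of two commuting cheap vectors.

Let $\mathcal B$ be the set of bounded cheap vectors.

**Lemma 6.** *The set $\mathcal B$ is closed under brackets and under linear combinations with bounded coefficients. Moreover, there is $\rho=\rho(G)>0$ such that the following holds. If $\gamma_i$ are continuous paths in $\mathfrak g$ starting at $0$, with $|\gamma_i|\le\rho$ and $\exp\gamma_i$ cheap, then $\gamma_i(t_i)\in\mathcal B$ for all choices of $t_i$.*

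*Proof.* We show that bounded combinations of values of $\gamma_i$ and their brackets lie in $\mathcal B$. The first assertion then follows by using a path that runs along small multiples of two given vectors.

*Step 1: rescaling.* Let $n=\dim G$. By maximizing volume in the span of $\gamma_i$, choose values $y_1,\dots,y_n$ of $\gamma_i$, possibly zero, such that every value is a combination of them with coefficients in $[-1,1]$.

Iterated brackets of variables $Y_1,\dots,Y_n$ are polynomial maps $\mathfrak g^n\to\mathfrak g$. By Hilbert's basis theorem, finitely many of them, $Z_1,\dots,Z_q$, generate all the others over the polynomial ring. Include the $Y_j$ among these. Evaluate at $Y_j=y_j/\rho$, and choose from the resulting vectors $Z_a$ a basis of maximal volume for their span. This span is a subalgebra, and each $Z_a$ has coordinates in $[-1,1]$.

Use this basis to identify the subalgebra with $\mathbb R^d$, and use the coordinate norm for the rest of the proof. The structure constants are at most $C$ and $|\gamma_i|\le C\rho$, where $C$ depends only on $G$. The brackets therefore converge to a Lie bracket on $\mathbb R^d$. *The limiting algebra is generated by the limits of the $y_j$*, because each basis vector is a fixed iterated bracket of the $y_j/\rho$.

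On a ball whose radius depends only on $G$, the Baker–Campbell–Hausdorff products $*_i$ converge with their derivatives to the limiting product $*$. The small radii $r_0\gg r_1\gg\rho$ below depend only on $G$ and keep all products in this ball. We call a path or set in $\mathbb R^d$ cheap when its exponential is cheap.

*Step 2: tangent directions.* Let $R_r$ be the closure of the set of limits of endpoints of cheap paths that start at $0$ and stay in the ball of radius $r$. Define
$$W=\{\lim\nolimits_j N_jx_j:\ N_j\in\mathbb N,\ x_j\in R_{r^{(j)}},\ r^{(j)}\to0\}.$$
This is a symmetric cone.

For $X\in W$ with $|X|\le r_0$ and any $\beta>0$, some cheap path stays within $\beta$ of $t\mapsto tX$ on $[0,1]$. To see this, take a cheap path $c_i:[0,1]\to\mathbb R^d$ in a small $r$-ball, with endpoint $x_i\to x$ and $Nx$ close to $X$. Put
$$b_i\big((a+s)/N\big)=(ax_i)*_ic_i(s),\qquad a=0,\dots,N-1,\quad s\in[0,1].$$
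This path is continuous and cheap, and its error is $O(r+|Nx-X|)+o(1)$. We extend it oddly to $[-1,1]$.

Take pointwise products of such paths. For $X,Y\in W$, this shows that $(X/j)*(Y/j)$ and the group commutator of $X/j$ and $Y/j$ lie in $R_{O(1/j)}$. Multiplying by $j$ and $j^2$ gives $X+Y\in W$ and $[X,Y]\in W$. So $W$ is a subalgebra.

Write small elements of $W$ as $w=(t_1X_1)*\dots*(t_pX_p)$, using an orthogonal basis of vectors of length $r_0$. Replace each factor by its approximating path and $*$ by $*_i$. For every $\beta>0$ this gives continuous maps with cheap images,
$$\sigma_i:\{w\in W:|w|\le r_1\}\to\mathbb R^d,\qquad\sigma_i(0)=0,\qquad|\sigma_i(w)-w|\le\beta.\tag{5}$$

*Step 3: $W=\mathbb R^d$.* By the inverse function theorem, $\gamma_i(t)=w_i(t)*u_i(t)$ with continuous $w_i(t)\in W$ and $u_i(t)\in W^\perp$, where $|w_i|\le r_1$. Suppose that $\lim\sup_t|u_i(t)|>0$, the limit being in $i$. For small $r>0$, use (5) with $\beta=r^2$, and stop the cheap path
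$$t\mapsto\big(-\sigma_i(w_i(t))\big)*_i\gamma_i(t)$$
when $|u_i(t)|$ first equals $r$. This path stays within $O(r^2)+o(1)$ of $u_i(t)$. Hence $R_{2r}$ contains a point within $O(r^2)$ of a vector of length $r$ in $W^\perp$. Multiplying by $\lfloor1/r\rfloor$ and letting $r\to0$ along a subsequence gives a unit vector in $W\cap W^\perp$, which is impossible. So $W$ contains the limits of the $y_j$, and Step 1 gives $W=\mathbb R^d$.

*Step 4: exactness.* Take $\beta=r_1/2$ in (5). For $|x|\le r_1/2$, Brouwer's theorem gives a fixed point of $w\mapsto x+w-\sigma_i(w)$, so $x$ is in the image of $\sigma_i$. The ball of radius $r_1/2$ is therefore cheap. By subadditivity, every sequence with bounded coordinates lies in $\mathcal B$. This includes the combinations and brackets in question. ∎

The next lemma lets us prove membership in $\mathcal B$ one order at a time. Let $x_i\to0$ in a finite-dimensional vector space. Let $\mathcal O$ be the ring of real-analytic germs at $0$, with maximal ideal $\mathfrak m$. Put
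$$I=\{f\in\mathfrak m\otimes\mathfrak g:(f(x_i))\in\mathcal B\},\qquad I_\nu=I+\mathfrak m^\nu\otimes\mathfrak g\quad(\nu\ge1).$$

**Lemma 7.** *We have $I_1=\mathfrak m\otimes\mathfrak g$, $[I_\nu,I_\nu]\subset I_{\nu+1}$, and $\bigcap_\nu I_\nu=I$.*

*Proof.* By Lemma 6, $I$ is an $\mathcal O$-submodule closed under brackets. This gives the first two claims. Krull's intersection theorem says that $\bigcap_\nu\mathfrak m^\nu M=0$ for a finitely generated module $M$ over a Noetherian local ring. Apply it to $M=(\mathcal O\otimes\mathfrak g)/I$. ∎

## Appendix B. Cheap paths in a compact group

Here $G$ is compact and connected, with an $\operatorname{Ad}$-invariant inner product. By *conjugating* we mean replacing $\ell_i(g)$ by $\ell_i(u_igu_i^{-1})$, where $u_i\to e$. This does not change limits of cheap sequences.

The limits of elements of $\mathcal B$ form a subalgebra $\mathfrak b$. Its derived algebra $\mathfrak s=[\mathfrak b,\mathfrak b]$ is semisimple and is the Lie algebra of a compact connected subgroup $S$.

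**Lemma 8.** *After conjugating, the constant sequence $S$ is cheap.*

*Proof.* Choose linear maps $\phi_i:\mathfrak s\to\mathfrak g$ converging to the inclusion $\iota$, with $(\phi_iX)\in\mathcal B$ for all $X$. For linear $\psi:\mathfrak s\to\mathfrak g$, let
$$(\partial\psi)(X,Y)=[X,\psi Y]+[\psi X,Y]-\psi[X,Y].$$
Whitehead's lemma, $H^1(\mathfrak s,\mathfrak g)=0$, says that $\ker\partial$ is the tangent space of the orbit $\operatorname{Ad}(G)\iota$. By the implicit function theorem, after conjugating we have $\phi_i=\iota+\psi_i$ with $\psi_i\perp\ker\partial$ and $\psi_i\to0$.

In an orthonormal basis of $\mathfrak s$, the map $\partial$ is a block matrix whose entries are combinations of the identity and the skew-symmetric maps $\operatorname{ad}X$, $X\in\mathfrak s$. On $(\ker\partial)^\perp$ it has a left inverse $P(\partial^{\top}\partial)\partial^{\top}$ for some polynomial $P$. The entries of this left inverse are thus polynomials in the maps $\operatorname{ad}X$.

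Apply Lemma 7 to germs in the variable $\psi\in(\ker\partial)^\perp$, with $x_i=\psi_i$. We prove by induction that the germs $\psi X$ lie in every $I_\nu$. The case $\nu=1$ is clear. Assume the claim for $\nu$. For $f\in I$,
$$[X,f]=[X+\psi X,f]-[\psi X,f]\in I_{\nu+1},$$
so $I_{\nu+1}$ is stable under $\operatorname{ad}\mathfrak s$. With $\phi=\iota+\psi$, we also have
$$(\partial\psi)(X,Y)=\big([\phi X,\phi Y]-\phi[X,Y]\big)-[\psi X,\psi Y]\in I+I_{\nu+1}=I_{\nu+1}.$$
Applying the left inverse gives $\psi X\in I_{\nu+1}$.

Hence $(\psi_iX)\in\mathcal B$, and every constant $X\in\mathfrak s$ lies in $\mathcal B$. By Lemma 6, so does every bounded sequence in $\mathfrak s$. Finally, $S$ is the exponential of a bounded subset of $\mathfrak s$. ∎

Let $K_*$ be the group of limits of endpoints of cheap paths, and let $K$ be its closure. The limit points of one cheap path form a connected subset of $K_*$ containing $e$, so $K$ is connected. Let $Z_1$ be the identity component of its center.

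**Lemma 9.** *We have $K=SZ_1$.*

*Proof.* Cheap elements preserve $\mathcal B$ under $\operatorname{Ad}$, so $\mathfrak b$ is an ideal of $\operatorname{Lie}K$. Consequently $S\triangleleft K$ and $\mathfrak b\cap\mathfrak s^\perp\subset\operatorname{Lie}Z_1$.

Suppose that $K/S$ is nonabelian. Then two elements of $K_*$ have a commutator outside $S$. This gives a cheap path $a_ig_i(t)a_i^{-1}g_i(t)^{-1}$ whose limit points lie in $[K,K]$ and whose endpoint has its limit outside $S$.

Stop this path when its distance from $S$ first equals a small fixed $r>0$. Write it as $\exp(y_i(t))s_i(t)$, with $y_i\perp\mathfrak s$ and $s_i\in S$. Since $S$ is cheap, so is $\exp y_i$. By Lemma 6, the endpoints of $y_i$ converge to some $y\in\mathfrak b\cap\mathfrak s^\perp$ with $|y|=r$. Then $\exp y$ lies in the finite group $Z_1\cap[K,K]$, which is impossible for small $r$. ∎

Call a bounded sequence of linear maps of $\mathfrak g$ *admissible* if it preserves $\mathcal B$. For cheap $a_i$, polynomials in $\operatorname{Ad}(a_i)$ of bounded degree and with bounded coefficients are admissible.

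**Lemma 10.** *Let $A_j,P_j$ be finitely many admissible sequences, and let $y,v_j$ be sequences in $\mathfrak g$ tending to $0$. Suppose that*
$$f_j:=\log\big(\exp(A_jy)\exp(v_j)\exp(-y)\big)\in\mathcal B\ \text{ for all }j,\qquad\sum_jP_j\big((A_j-1)y+v_j\big)=y.$$
*Then $y\in\mathcal B$.*

*Proof.* Apply Lemma 7 with $y$, $v_j$, $A_j-\lim A_j$, and $P_j-\lim P_j$ as independent variables. The germs $A_j$ and $P_j$ preserve each $I_\nu$. The germs $f_j$ lie in $I$. So does the difference of the two sides of the second identity, since it vanishes along the sequence.

If $y,v_j\in I_\nu$, the Baker–Campbell–Hausdorff formula gives $(A_j-1)y+v_j\equiv f_j\equiv0$ modulo $I_{\nu+1}$. Thus $y\in I_{\nu+1}$, and then $v_j\in I_{\nu+1}$. By induction and Lemma 7, $y\in I$. ∎

Let $J$ and $L$ be the identity components of the centralizers of $S$ and $K$, with Lie algebras $\mathfrak j$ and $\mathfrak l$. Let $Z$ be the identity component of the center of $L$. Then $Z_1\subset Z\subset L\subset J$ and $\mathfrak l=\mathfrak z\oplus[\mathfrak l,\mathfrak l]$.

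**Lemma 11.** *After a further conjugation that keeps $S$ cheap, every cheap path $g_i(t)$ has the following form. There are continuous paths $z_i(t)\in\mathfrak z$ and $w_i(t)\in[\mathfrak l,\mathfrak l]$ starting at $0$ such that $\exp(z_i+w_i)$ is cheap and, uniformly in $t$,*
$$w_i(t)\to0,\qquad\operatorname{dist}\big(g_i(t),\,S\exp z_i(t)\big)\to0.$$

*Proof. Step 1: moving into $J$.* The path approaches $K\subset JS$ uniformly. Lift it to tubular coordinates,
$$g(t)=\exp(y(t))\,h(t)\,s(t),\qquad y\perp\mathfrak j+\mathfrak s,\quad h\in J,\quad s\in S,$$
where each factor starts at $e$ and $y\to0$ uniformly. The path $\exp(y)h$ is cheap. So is its commutator with any $b\in S$, which equals $\exp(\operatorname{Ad}(b)y)\exp(-y)$. By Lemma 6, the logarithm of this commutator at any times $t_i$ lies in $\mathcal B$.

The orthogonal projection onto $\mathfrak j$ is $\int_S\operatorname{Ad}(b)\,db$. It is therefore a finite convex combination $\sum c_j\operatorname{Ad}(b_j)$. Lemma 10 with $A_j=\operatorname{Ad}(b_j)$, $P_j=-c_j$, and $v_j=0$ gives $y_i(t_i)\in\mathcal B$. Hence $\exp y$ and $h$ are cheap paths. By continuity, $h$ approaches uniformly the identity component of $K\cap J$, which is $Z_1$.

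*Step 2: a generic cheap element.* Since $S\subset K_*$, the group $K_*\cap Z_1$ is dense in $Z_1$. Choose $a$ in it outside the kernels of the finitely many nontrivial weights of $Z_1$ on $\mathfrak j$. The fixed space of $\operatorname{Ad}(a)$ in $\mathfrak j$ is then $\mathfrak l$.

By Step 1, $a=\lim h_is$ for some cheap $h_i\in J$ and some $s\in S\cap J$. Put $a_i=h_is$. The map $(y,x)\mapsto\exp(y)\,a\exp(x)\exp(-y)$ from $(\mathfrak j\cap\mathfrak l^\perp)\times\mathfrak l$ to $J$ is a local diffeomorphism at $0$. So after conjugating by elements of $J$, we may assume that $a_i\in L$.

*Step 3: moving into $L$.* Lift the path $h$ from Step 1 to tubular coordinates around $Z$ in $J$:
$$h=\exp(y)\exp(w)\exp(z),\qquad y\in\mathfrak j\cap\mathfrak l^\perp,\quad w\in[\mathfrak l,\mathfrak l],\quad z\in\mathfrak z.$$
Here $y,w\to0$ uniformly. With $A=\operatorname{Ad}(a_i)$, the cheap path $a_iha_i^{-1}h^{-1}$ equals
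$$\exp(Ay)\exp(v)\exp(-y),\qquad v=\log\big(\exp(Aw)\exp(-w)\big)\in\mathfrak l.$$
By Lemma 6, its logarithm at any times $t_i$ lies in $\mathcal B$.

The map $A$ preserves $\mathfrak l$ and $\mathfrak j\cap\mathfrak l^\perp$. Its eigenvalues tend to $1$ on the first space and stay away from $1$ on the second. Take a fixed contour enclosing the eigenvalues of $\operatorname{Ad}(a)$ other than $1$, but not $1$ itself, and set
$$P=\frac1{2\pi\sqrt{-1}}\oint(\lambda-1)^{-1}(\lambda-A)^{-1}\,d\lambda.$$
By Cayley–Hamilton, $P$ is a real polynomial in $A$ of bounded degree and with bounded coefficients, so it is admissible. Also $P((A-1)y+v)=y$. Lemma 10 shows that $\exp y$ is cheap, and hence so is $\exp(z+w)$. ∎

## Appendix C. Proof of Theorem 4

### C.1 Reduction to a sequence

Let $m=m_k$ in part (a) and $m=\bar m_k$ in part (b). If $\varepsilon=0$, take $H$ to be the identity component of the compact group $\{\ell=0\}$.

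If the theorem fails, choose counterexamples $(\ell_i,V_i,\varepsilon_i)$ for $C=i^2$, so that $0<\varepsilon_i\le i^{-2}$. Put $\delta_i=\min(i\varepsilon_i^{1/m},\varepsilon_i^{1/(2m)})$. Then
$$\delta_i\to0,\qquad\varepsilon_i=o(\delta_i^m),\qquad\delta_i=o(i^2\varepsilon_i^{1/m}).\tag{6}$$
For a contradiction it suffices to find cheap compact connected subgroups $H_i$ with $\dim H_i\ge k$ in part (a), and with $\lim V_i\subset\lim\operatorname{Lie}H_i$ in part (b). This goal is unaffected by conjugation by elements tending to $e$. We will use the first two bounds in (4) only up to constant factors.

### C.2 Reduction to a compact group

Let $G$ act on functions by $(g\cdot f)(x)=f(g^{-1}x)$. The functions $f_i=\max(\kappa-\ell_i,0)$ are supported in $Q$ and satisfy
$$f_i(e)=\kappa,\qquad\|g\cdot f_i-f_i\|_\infty\le\ell_i(g).$$
By Arzelà–Ascoli they converge uniformly to some $f\ne0$, whose stabilizer is compact. Let $G_1$ be the identity component of the stabilizer. Choose an $\operatorname{Ad}(G_1)$-invariant splitting $\mathfrak g=\mathfrak g_1\oplus\mathfrak q$, with projection $P$ onto $\mathfrak q$.

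The distributional derivative of $\exp(t\xi)\cdot f$ at $t=0$ vanishes exactly when $\xi\in\mathfrak g_1$. So there is $\varphi\in C_c^\infty(G;\mathfrak q)$ such that the left Haar integral $\Psi(u)=\int u\varphi$ satisfies
$$\tfrac d{dt}\big|_{t=0}\Psi(\exp(t\xi)\cdot f)=P\xi.$$
Replace $\Psi(u)$ by $\int_{G_1}\operatorname{Ad}(h)^{-1}\Psi(h\cdot u)\,dh$. This preserves the identity and makes $\Psi$ equivariant under $G_1$.

The maps $g\mapsto\Psi(g\cdot f_i)$ converge locally in $C^1$ to $g\mapsto\Psi(g\cdot f)$. By the inverse function theorem there are $u_i\to e$ with $\Psi(u_i\cdot f_i)=\Psi(f)$, which is an $\operatorname{Ad}(G_1)$-fixed vector. The linear maps
$$M_i\xi=\tfrac d{dt}\big|_{t=0}\Psi(\exp(t\xi)u_i\cdot f_i)$$
therefore vanish on $\mathfrak g_1$, and they converge to $P$. For $\xi\in\operatorname{Ad}(u_i)V_i$ it follows that
$$|P\xi|\le2|M_i\xi|=O(\varepsilon_i)|\xi|.$$

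Put $\ell_i'(g)=\ell_i(u_i^{-1}gu_i)$ and $V_i'=(1-P)\operatorname{Ad}(u_i)V_i\subset\mathfrak g_1$. Then $\dim V_i'=k$ and $\lim V_i'=\lim V_i$. The Lie product formula gives $\ell_i'(\exp\xi)=O(\varepsilon_i)|\xi|$ on $V_i'$. The exponents of $G_1$ are at most those of $G$. We may therefore assume that $G$ is compact and connected, and use Appendix B.

### C.3 Long cheap vectors in a torus

Put $T_i=\delta_i/\varepsilon_i\to\infty$. For bounded $\xi_i\in V_i$, the path $g_i(t)=\exp(t\xi_i)$, $0\le t\le T_i$, is cheap. In particular,
$$\bar V:=\lim V_i\subset\operatorname{Lie}K\subset\mathfrak s\oplus\mathfrak z.$$
Let $U$ be the projection of $\bar V$ to $\mathfrak z$, and write $p=\dim U$, $d=\dim Z$, and $d_0=\operatorname{rank}L$. Then $\dim S+p\ge k$. If $p=0$, or if $\dim S\ge k$ in part (a), we take $H_i=S$. Assume from now on that neither holds.

Let $A$ be a maximal torus of $L$. For $1\le p'\le p$, choose a subtorus $A'\subset A$ of dimension $p'-1$. The pair $SA'\triangleleft SA$ shows that $d_0-p'+1\le m_{\dim S+p'}$. Take $p'=k-\dim S$ in part (a) and $p'=p$ in part (b). In both cases $d_0-p+1\le m$, so (6) gives $T_i\delta_i^{d_0-p}\to\infty$.

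Set $T_i'=T_i$ if $L$ is abelian, and $T_i'=\delta_iT_i$ otherwise. In the first case $d=d_0$, and in the second $d\le d_0-1$. In either case,
$$T_i'\,\delta_i^{\,d-p}\to\infty.\tag{7}$$

**Claim.** *Each $\zeta\in U$ is a limit of vectors $\zeta_i\in\mathfrak z$ such that $T_i'\zeta_i$ is cheap.*

Choose $\xi_i\in V_i$ whose limit projects to $\zeta$, and apply Lemma 11 to $g_i(t)=\exp(t\xi_i)$. Since $g_i(t+s)g_i(t)^{-1}=\exp(s\xi_i)$, the vector
$$z_i(t+s)-z_i(t)-s\zeta,\qquad0\le s\le1,\quad 0\le t\le T_i-s,$$
is uniformly within $o(1)$ of the discrete group $\{z\in\mathfrak z:\exp z\in S\}$. It is continuous in $s$ and vanishes at $s=0$, so it is uniformly $o(1)$. Summing increments gives $\zeta_i:=z_i(T_i)/T_i\to\zeta$.

Next, pull $\ell_i$ back to the Lie group $\mathfrak z\times[L,L]$ by the homomorphism $(z,h)\mapsto\exp(\lambda_iz)h$. For sufficiently large numbers $\lambda_i$, Lemma 6 applies to the path $(z_i(t)/\lambda_i,w_i(t))$. It shows that $T_i\zeta_i+w_i(T_i)$ is a cheap vector in $\mathfrak g$.

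If $L$ is abelian, then $w_i=0$ and the claim follows. Otherwise multiply this vector by $\delta_i$. The vector $\delta_iw_i(T_i)$ is cheap by the first bound in (4), and it commutes with $\zeta_i$. Subtracting it shows that $\delta_iT_i\zeta_i$ is cheap. This proves the claim.

### C.4 Construction of the subgroup

Apply the claim to a basis $\zeta^1,\dots,\zeta^p$ of $U$. The symmetric convex body
$$D_i=\Big\{x+\sum_{a=1}^pt_aT_i'\zeta_i^a:\ x\in\mathfrak z,\ |x|\le\delta_i,\ |t_a|\le1\Big\}$$
has cheap exponential. Let $\Gamma$ be the kernel of $\exp:\mathfrak z\to Z$. Among sequences of subspaces spanned by points of $\Gamma\cap O(1)D_i$, choose one, $\mathfrak z_i$, of maximal dimension $j$. The torus $\exp\mathfrak z_i$ is the image of a parallelepiped contained in $O(1)D_i$, so it is cheap.

Suppose that $U\not\subset\lim\mathfrak z_i$, and let $\pi_i$ be the orthogonal projection of $\mathfrak z$ onto $\mathfrak z_i^\perp$. The covolume of $\Gamma\cap\mathfrak z_i$ is the norm of a nonzero element of $\bigwedge^j\Gamma$, so it is bounded below. Hence the lattice $\pi_i\Gamma$ has bounded covolume.

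The body $\pi_iD_i$ contains no nonzero point of $\pi_i\Gamma$. Indeed, a lift of such a point could be adjusted by the chosen spanning vectors to lie in $\Gamma\cap O(1)D_i$, contrary to maximality. Minkowski's convex body theorem now gives
$$\operatorname{vol}_{d-j}(\pi_iD_i)\le2^{d-j}\operatorname{covol}(\pi_i\Gamma)=O(1).$$

On the other hand, the rank $b$ of $\lim\pi_i$ on $U$ satisfies $b\ge\max(1,p-j)$. The body $\pi_iD_i$ contains the sum of a $b$-dimensional parallelepiped of volume at least $c(T_i')^b$ and a ball of radius $\delta_i$ in the remaining directions. By (7),
$$\operatorname{vol}_{d-j}(\pi_iD_i)\ge c'(T_i')^b\delta_i^{\,d-j-b}\ge c'\,T_i'\,\delta_i^{\,d-p}\to\infty.$$
This contradiction proves that $U\subset\lim\mathfrak z_i$.

The compact connected subgroups $H_i=S\exp\mathfrak z_i$ are cheap, and $\lim\operatorname{Lie}H_i\supset\mathfrak s\oplus U\supset\bar V$. In particular $\dim H_i\ge k$. This is what C.1 required. ∎

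## Appendix D. Proof of Theorem 2

Let $m=m_k$ in part (a) and $m=\bar m_k$ in part (b). We will choose $V$ inside the Lie algebra $\mathfrak h$ of a fixed compact connected subgroup $H$, and take $F=(F_1,F_2)$.

The component $F_2$ is a fixed nonzero, smooth, compactly supported, right-$H$-invariant function with $\|\mathcal L_\xi F_2\|\le|\xi|/2$. It is annihilated by $V$. It supplies the third condition in (3), with $Q=(\operatorname{supp}F_2)^{-1}\operatorname{supp}F_2$ and $\kappa=\|F_2\|$.

Write $\Omega=\operatorname{supp}F_1$. If $F'$ is fixed by some $g\notin\Omega^{-1}\Omega$, then $F_1$ and $\mathcal K_gF_1$ have disjoint supports, so
$$\|F_1\|\le\|\mathcal K_gF-F\|\le2\|F-F'\|.\tag{8}$$

**The case $m=1$.** Take any $H$ of dimension at least $k$ and any $k$-dimensional $V\subset\mathfrak h$. Let $F_1$ be $\varepsilon$ times a fixed nonzero bump function whose Lie derivatives have norm at most $|\xi|/2$. Make its support so small that $\Omega^{-1}\Omega$ contains no nontrivial subgroup. Then (8) proves the bound.

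**The case $m\ge2$.** Choose $N\triangleleft H$ with quotient map $\pi:H\to H/N=\mathbb R^m/\mathbb Z^m$, where $\dim N=k-1$ in part (a) and $\dim N\ge k-1$ in part (b). Identify $\mathfrak h\cap\mathfrak n^\perp$ with $\mathbb R^m$ through $d\pi$. Put
$$q=\lceil\varepsilon^{-1/m}\rceil,\qquad\omega=(1,q^{-1},\dots,q^{1-m}).$$
Let $V$ be the sum of $\mathbb R\omega$ and a $(k-1)$-dimensional subspace of $\mathfrak n$.

Write points of $\mathbb R^m$ as $v=t\omega+u$ with $u_1=0$, and let
$$D=\{v:\ |t|\le q^{m-1}/20,\ \ |u_j|\le1/(20q)\text{ for all }j\}.$$
If $v\in6D\cap\mathbb Z^m$, each integer $v_j-qv_{j+1}=u_j-qu_{j+1}$ has absolute value less than $1$ and so vanishes. Then $t=q^{m-1}v_m$, which forces $v=0$. Thus the integer translates of $3D$ are disjoint.

Choose a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[-\frac1{20},\frac1{20}]$ and equals $1$ near $0$. The function $\psi(v)=\chi(tq^{1-m})\prod_{j\ge2}\chi(qu_j)$ is supported in $D$ and defines a smooth function on the torus. Near $H$ use coordinates $x=\exp(y)h$ with $y\in\mathfrak h^\perp$, and extend $\pi$ by $\pi(x)=\pi(h)$. For a large constant $B$, put
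$$f(x)=\psi(\pi(x))\,\chi(Bq|y|).$$
Pointwise, $|\mathcal L_\xi f|\le Cq|\xi|$ for all $\xi$, and $|\mathcal L_\xi f|\le Cq^{1-m}|\xi|$ for $\xi\in V$. Also $f=1$ on a fixed proportion of its support. Let $F_1$ be the multiple of $f$ with norm $c/q$. For a small constant $c$, conditions (3) hold, because $q^{-m}\le\varepsilon$.

We claim that, for large $q$, no unit vector $X$ with $\operatorname{dist}(X,\mathfrak n)\ge1/2$ has $\exp(\mathbb RX)\subset\Omega^{-1}\Omega$. Every point of $\Omega^{-1}\Omega$ has $|y|=O(1/(Bq))$, and its image under $\pi$ is within $O(1/(Bq))$ of $2D$ modulo $\mathbb Z^m$. Fix $B$ so large that this image lies in $3D$ modulo $\mathbb Z^m$.

Suppose the claim fails for vectors $X_q\to X$ along a sequence $q\to\infty$. Then $\exp(\mathbb RX)\subset H$, so $X\in\mathfrak h$, and $d\pi(X)\ne0$ because $X\notin\mathfrak n$. The lift to $\mathbb R^m$ of $t\mapsto\pi(\exp tX_q)$ stays in $3D$ and is therefore bounded. But its velocity converges to $d\pi(X)$ uniformly in $t$, so it is unbounded for large $q$. This contradiction proves the claim.

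In both parts of the theorem, $\operatorname{Lie}\operatorname{Sym}_G(F')$ contains a unit vector at distance at least $1/2$ from $\mathfrak n$. In (a), its dimension exceeds $\dim\mathfrak n$, so it contains a unit vector orthogonal to $\mathfrak n$. In (b), project $\omega$ onto it and normalize. The claim and (8) now give
$$\|F-F'\|\ge\frac c{2q}\ge\frac c4\,\varepsilon^{1/m}.\qquad∎$$
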